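\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{When Aggregation Decides Global Stabilization of\\ Evolutionary Games on Weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aggregation by backward equivalence replaces a weighted networked evolutionary game (WNEG) by a small one, but it describes only initial profiles that are constant on each class. We determine the games for which the small system nevertheless decides whether \emph{all} initial profiles converge to a target profile. The setting is synchronous myopic best response on undirected networks with rational payoffs, where each player may receive a constant bonus for each strategy. Every finite game falls into one of three classes. For monotone games, which apart from degenerate cases are the supermodular and submodular ones, the aggregated system always decides, and two of its trajectories suffice. For every other game there is one fixed, globally convergent aggregated system such that the question is hard on the networks that aggregate to it. It is coNP-complete for potential games and PSPACE-complete otherwise. Control players can replace the bonuses whenever the game has exactly one completely mixed equilibrium. Thus aggregation works for all two-strategy games, and fails for three-strategy pure coordination and for rock-paper-scissors.
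\end{abstract}

\noindent\textbf{Key words:} aggregation, backward equivalence, best response, computational complexity, stabilization, supermodular games.

\section{Introduction}

Evolutionary games on networks describe agents who adapt to their neighbors \cite{NM}. A basic control task is to make the population settle at a prescribed strategy profile, wherever it starts. The semi-tensor product (STP) gives exact criteria for such tasks \cite{CHQX}. With $n$ players and $k$ strategies, however, these criteria use matrices of order $k^n$.

Wang and Wu \cite{WW} address this curse of dimensionality by aggregation. They group the players into $M$ classes so that members of a class divide their edge weight among the classes in the same proportions. Under myopic best response, a profile that is constant on each class then stays so, and it follows a system with only $k^M$ states. This says nothing about the other $k^n-k^M$ profiles. For optimization and controllability, \cite{WW} excludes them. For consensus, it adds a preliminary stage in which each class plays in isolation. It is therefore natural to ask when a protocol verified on the aggregated network works on the original network from every initial profile, and whether a better reduction could succeed when it does not.

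We answer both questions for synchronous myopic best response on undirected networks, with rational payoffs and constant payoff bonuses as inputs. There are three contributions.
\begin{enumerate}
\item[(i)] We give a necessary and sufficient condition on the payoff matrix, called monotonicity, under which the aggregated system decides global stabilization on every network.
\item[(ii)] We classify all remaining games. Global stabilization is coNP-complete for potential games and PSPACE-complete for the others, even when the aggregated system is fixed. For the latter games, every exact linear model that recognizes the target needs dimension $2^{\Omega(n)}$ on some networks.
\item[(iii)] We show that the lower bounds hold with control players in place of bonuses if the game has exactly one completely mixed equilibrium. With control players, the problem is also PSPACE-hard for a random game with probability tending to one as $k\to\infty$.
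\end{enumerate}

Section 2 fixes notation, and Section 3 formulates the problem. Section 4 states the classification, and Section 5 gives consequences and examples. Section 6 compares the results with earlier work. The longer proofs are in Appendix A.

\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item $[a:b]$ is the set of integers from $a$ to $b$, and $\mathbf 1$ is the all-ones vector. A vector is \emph{constant} if it is a multiple of $\mathbf 1$.
\item $C=(c_{sr})$ is a $k\times k$ payoff matrix, where $c_{sr}$ is the payoff of strategy $s$ against strategy $r$. It is rational except in Section 5.4.
\item A \emph{completely mixed equilibrium} is a probability vector $q$ with positive entries such that $Cq$ is constant.
\item A digraph is \emph{primitive} if, for some $L\ge1$, there is a walk of length exactly $L$ from each vertex to each vertex.
\end{itemize}

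We also use three standard facts.
\begin{enumerate}
\item[(F1)] The period of a strongly connected digraph is the greatest common divisor of the lengths of its closed walks. If it is 1, the digraph is primitive. If it is 2, the vertices split into two classes and every arc joins different classes.
\item[(F2)] (Kolmogorov's criterion \cite{Kel}.) Let the arcs $(e,f)$ of a strongly connected digraph carry numbers $\kappa_{ef}>0$, and let the reverse of each arc be an arc. Suppose that each closed walk has the same product in both directions. Then there are $\lambda_e>0$, unique up to a common factor, with $\lambda_e\kappa_{ef}=\lambda_f\kappa_{fe}$ on all arcs.
\item[(F3)] (\cite{GJ}.) Three-colorability of connected graphs is NP-complete. A padded form of the set of true quantified Boolean formulas is PSPACE-complete, and is decided by a deterministic machine that never leaves its input cells and two end markers.
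\end{enumerate}

\section{Problem formulation}

\begin{definition}
A \emph{WNEG} for the game $C$ is a triple $\Gamma=(N,A,b)$. Here $N=[1:n]$ is the set of players, $A=(a_{ij})$ is a symmetric nonnegative rational matrix with $d_i=\sum_j a_{ij}>0$, and $b_i\in\mathbb Q^k$ is the \emph{input} of player $i$. Loops are allowed. The payoff of strategy $s$ to player $i$ at the profile $x\in[1:k]^n$ is
\begin{equation}\label{pay}
p_i(s,x)=b_i(s)+\sum_{j}\frac{a_{ij}}{d_i}\,c_{s x_j}.
\end{equation}
All players update together by $x(t+1)=F(x(t))$, where $F_i(x)$ is the smallest maximizer of $p_i(\cdot,x)$.
\end{definition}

The number $b_i(s)$ is a bonus paid to player $i$ for using $s$. External control players with constant strategies are a special case. Let $h_i(r)\ge0$ be the total weight of the control neighbors of $i$ that play $r$. Up to a positive factor, the weighted average payoff of $i$ is then \eqref{pay} with $b_i=Ch_i/d_i$. We say that $\Gamma$ is \emph{driven by control players} if every $b_i$ has this form up to a constant vector. A player may have several control neighbors.

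\begin{definition}
A partition $\{H_1,\dots,H_M\}$ of $N$ is \emph{admissible} if the input $b_i$ and the shares $\sum_{j\in H_l}a_{ij}/d_i$, $l\in[1:M]$, depend only on the class of $i$. The \emph{aggregated WNEG} $\Gamma_a$ has the classes as its \emph{super players}, the weights $\sum_{i\in H,\,j\in H'}a_{ij}$, and the common inputs of the classes. We call $\Gamma$ a \emph{lift} of $\Gamma_a$. Two WNEGs with the same shares $a_{ij}/d_i$ and the same inputs are identified.
\end{definition}

The condition on the shares is the backward equivalence condition of \cite[Theorem 4.1]{WW}. For a profile $y$ of $\Gamma_a$, let $\hat y$ be the profile of $\Gamma$ in which each player uses the strategy of its class. If $F_a$ is the update map of $\Gamma_a$, then \eqref{pay} gives $F(\hat y)=\widehat{F_a(y)}$.

\begin{definition}
A WNEG is \emph{stabilized at} $x^*$ if there is $T$ such that $x(t)=x^*$ for all $t\ge T$ and all initial profiles. The least such $T$ is the \emph{settling time}.
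\end{definition}

If a lift is stabilized at $\hat y$, then $\Gamma_a$ is stabilized at $y$. A controller needs the converse.

\medskip
\noindent\textbf{Question:} For which games $C$ does stabilization of the aggregated WNEG always imply stabilization of its lifts? For the other games, how hard is it to decide whether a lift is stabilized?

\section{Classification of games via aggregation}

\subsection{Three classes of games}

A \emph{switch} is an ordered pair $e=(e^-,e^+)$ of distinct strategies, and $-e=(e^+,e^-)$ is its reverse. For two switches put
\[
J(e,f)=c_{e^+f^+}-c_{e^+f^-}-c_{e^-f^+}+c_{e^-f^-}.
\]
This is the change in a player's gain from the switch $e$ when its opponent makes the switch $f$. It changes sign when either switch is reversed.

A switch $e$ is \emph{row-trivial} if rows $e^-$ and $e^+$ of $C$ differ by a constant vector, that is, if $J(e,\cdot)=0$. It is \emph{column-trivial} if $J(\cdot,e)=0$. It is \emph{essential} if it is neither. Let $\Lambda$ be the set of essential switches.

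\begin{definition}\label{mono}
The game $C$ is \emph{monotone} if there are a sign $\eps\in\{1,-1\}$ and a set $O\subseteq\Lambda$, containing exactly one of $e$ and $-e$ for each $e\in\Lambda$, such that
\[
\eps J(e,f)\ge0\qquad\text{for all }e,f\in O.
\]
It is a \emph{potential game} if $J(e,f)=J(f,e)$ for all switches $e,f$.
\end{definition}

The second condition is the usual test for an exact potential \cite{MS}. The first holds if $C$ is supermodular ($\eps=1$) or submodular ($\eps=-1$) under some ordering of the strategies: take for $O$ the increasing essential switches. If all switches are essential, the converse holds too, with the ordering given by \eqref{beta} in the Appendix. For each $\eps$, Definition \ref{mono} is a system of parity constraints on $O$, so it can be checked in time polynomial in the size of $C$.

\begin{theorem}\label{main}
Let $C$ be any rational payoff matrix.
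\begin{enumerate}
\item[\rm(i)] Suppose that $C$ is monotone, and let $\Gamma$ be a lift of a WNEG $\Gamma_a$ with $M$ super players. Then $\Gamma$ is stabilized at $\hat y$ if and only if $\Gamma_a$ is stabilized at $y$. In that case the settling time of $\Gamma$ is at most $M(k-1)+2$. Two trajectories of $\Gamma_a$ decide the question, in $O(k^2M^3)$ arithmetic operations.
\item[\rm(ii)] Suppose that $C$ is a potential game and is not monotone. There is a WNEG $\Gamma_a$, depending only on $C$ and stabilized at a profile $y$, such that deciding whether a given lift of $\Gamma_a$ is stabilized at $\hat y$ is coNP-complete.
\item[\rm(iii)] Suppose that $C$ is neither monotone nor a potential game. Then the statement of {\rm(ii)} holds with PSPACE in place of coNP. Moreover, $\Gamma_a$ has stabilized lifts with arbitrarily many players $n$ and settling time $2^{\Omega(n)}$.
\end{enumerate}
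The lower bounds hold on connected lifts of bounded degree, with weights from a fixed finite set. The upper bounds coNP and PSPACE hold for all WNEGs and all target profiles.
\end{theorem}

The proof is in Appendix A, and we outline it here. In (i), every trajectory of the lift is trapped between two trajectories that are constant on the classes.

For (ii) and (iii), inputs confine each player to the two strategies of a switch. If the game is not monotone, a path of such players can carry both a bit and its negation, with equal delays. This gives Boolean circuits. Since the network is undirected, the weights must decrease along a circuit, or later gates would disturb earlier ones. The main difficulty is to close the loop, because a light output must then drive a heavy input.

In a potential game, a light signal can erase a bit stored on a heavy edge, which suffices for coNP-hardness. For the other games we prove an alternative. Either two switches influence each other with opposite signs, or influence around some cycle of switches is stronger in one direction than in the other. In both cases a light signal can also write a heavy bit.

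Finally, the aggregated WNEG implements one cell of a fixed automaton. The instance of the hard problem is encoded only in how copies of this cell are wired together, and aggregation discards exactly this wiring.

The proof constructs lifts that are not stabilized, so the next statement needs no complexity assumption.

\begin{corollary}
Stabilization passes from every WNEG for $C$ to all of its lifts if and only if $C$ is monotone.
\end{corollary}

\subsection{Control via external players}

Part (i) covers control players as a special case. The lower bounds use more general inputs, but these can often be produced by control players.

\begin{proposition}\label{control}
Suppose that $C$ has exactly one completely mixed equilibrium. Then every WNEG for $C$ is driven by control players, so Theorem \ref{main} holds with control players only. If, in addition, every strategy is the unique best response to some pure strategy, then the lower bounds hold with at most one control neighbor per player, as in \cite{WW}.
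\end{proposition}

\begin{proof}
Let $q$ be the equilibrium. If $v\ne0$, $\mathbf 1^Tv=0$ and $Cv$ were constant, then $q+\eta v$ would be a second one for small $\eta$. Hence $v\mapsto Cv$ is a bijection from $\{v:\mathbf 1^Tv=0\}$ to $\mathbb R^k/\mathbb R\mathbf 1$, and $q$ is rational. Choose rational $v_i$ with $Cv_i-b_i$ constant. For large rational $K$, the vector $h_i=d_i(Kq+v_i)$ is positive and $Ch_i/d_i-b_i$ is constant.

For the second claim, replace each control neighbor that plays $r$ by a new ordinary player. Give the new player one control neighbor of very large weight, using a strategy to which $r$ is the unique best response. The new player uses $r$ from time 1 on. Doing this in $\Gamma_a$ and in its lifts preserves the lift relation and whether each WNEG is stabilized. It does not shorten settling times.
\end{proof}

\section{Efficacy and limits of aggregation}

\subsection{Two strategies}

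A two-strategy game has only the switches $e$ and $-e$, so it is monotone. Aggregation therefore decides stabilization for every such game.

Consider the thirty-player example of \cite[Section 5.1]{WW}, which has five classes. A player there chooses strategy 2 exactly when more than $2/7$ of its weight is on that strategy. Give each player in $H_2$ a control neighbor who plays 2 and carries one third of that player's total weight. With the shares tabulated in \cite{WW}, the aggregated system moves as
\[
(1,1,1,1,1)\to(1,2,1,1,1)\to(2,2,1,1,2)\to(2,2,2,2,2),
\]
and the last profile is fixed. These are the two trajectories required by the algorithm in Appendix B. By Theorem \ref{main}(i), all $2^{30}$ initial profiles reach consensus on strategy 2 within seven steps. No preliminary stage inside the classes is needed.

\subsection{Three strategies}

Aggregation can fail on a very small network with no inputs. Let the network be a triangle with unit weights, and let
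\[
C=\begin{pmatrix}2&2&0\\3&0&0\\0&3&1\end{pmatrix}.
\]
The triangle aggregates to one super player, which moves as $1\to2\to3\to3$. Yet $(1,1,2)$ is a fixed point on the triangle. Two standard games show both kinds of hardness.

\begin{corollary}
Allow at most one control neighbor per player, with a constant strategy, and no other inputs. Stabilization is coNP-complete for the pure coordination game $C=I_k$ with $k\ge3$, and PSPACE-complete for standard rock-paper-scissors. Both statements hold on the lifts of one stabilized aggregated WNEG.
\end{corollary}

\begin{proof}
Both games satisfy the two hypotheses of Proposition \ref{control}. The matrix $I_k$ is a potential game with $J(e,e)=2$, so monotonicity would require $\eps=1$. For $e=(1,2)$, $f=(2,3)$ and $g=(3,1)$ we have $J(e,f)J(f,g)J(g,e)=-1$. Reversing switches does not change this product, so $I_k$ is not monotone. For rock-paper-scissors, $J$ is antisymmetric and nonzero. That game is therefore neither monotone nor a potential game.
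\end{proof}

\subsection{Linear representations}

The STP and Koopman approaches look for a map $\Phi$ from profiles to $\mathbb R^d$ and a matrix $K$ with $\Phi(F(x))=K\Phi(x)$. Say that such a model \emph{recognizes} $x^*$ if $\Phi(x)\ne\Phi(x^*)$ for all $x\ne x^*$.

\begin{corollary}
If $C$ is neither monotone nor a potential game, one fixed aggregated WNEG has arbitrarily large stabilized lifts on which every linear model that recognizes the target has dimension $d=2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
Take a lift from Theorem \ref{main}(iii) with settling time $T$, and a profile $x$ that needs $T$ steps. Then $v=\Phi(x)-\Phi(\hat y)$ satisfies $K^Tv=0\ne K^{T-1}v$. Hence $v,Kv,\dots,K^{T-1}v$ are linearly independent, and $d\ge T$.
\end{proof}

\subsection{Many strategies}

Large games are typically hard even when only control players are available.

\begin{theorem}\label{random}
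Let the entries of $C$ be independent samples from a distribution with a density. With probability tending to one as $k\to\infty$, there is a stabilized WNEG, driven by control players with rational weights, on whose lifts stabilization is PSPACE-hard.
\end{theorem}

The proof is in Appendix A.

\section{Conclusion}

For synchronous best response with constant bonuses, aggregation decides global stabilization exactly for monotone games. For any other game, no polynomial-time method decides it unless $\mathrm P=\mathrm{NP}$, even when the number of super players is a constant.

Exact quotients are known for coupled cell networks \cite{SGP}, replicator equations on graphs \cite{IMM}, Boolean networks \cite{Arg} and continuous threshold networks \cite{Bou}. Like the quotient in \cite{WW}, they describe states that are constant on classes. Oyama and Takahashi \cite{OT} use weight-preserving identification of nodes to compare contagion on different networks in supermodular games. The comparison with two extreme trajectories in Theorem \ref{main}(i) is the classical argument for supermodular games \cite{Top,MR}, adapted to degenerate payoffs. The main contribution here is the converse, together with the classification of the remaining games.

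The complexity of best response on undirected networks has been studied for two strategies \cite{ADO,Qiu}, and for Hopfield networks, where weights of both signs are allowed \cite{FO,Orp}. PSPACE-completeness is known for majority dynamics on directed graphs \cite{Chi}, and for several undirected automata networks with special rules or update schedules \cite{RT1,RT2}. Boolean networks have also been classified by their local rules \cite{DB}. In our setting one game is played on every edge, weights are positive and symmetric, updates are synchronous, and the quotient is fixed. Supermodularity also marks the tractable cases of a static problem, maximum constraint satisfaction with fixed-value constraints \cite{DJKK}.

Our proofs borrow three further devices: decreasing weights for circuits in symmetric networks \cite{Par,Orp}, the energy argument for period two \cite{GO,PS}, and spreading states of cellular automata \cite{Kar}.

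Some questions remain open. When only control players are allowed, we have not classified all games that lack a unique completely mixed equilibrium. The targets in our hard instances need not be consensus profiles, and the classification for consensus targets may differ. Feedback inputs and imitation rules are not treated.

\appendix
\section{Proofs}

\subsection{Monotone games}

\begin{lemma}\label{two}
If $e$ is not row-trivial and $g$ is not column-trivial, then there is $f\in\Lambda$ with $J(e,f)\ne0$ and $J(f,g)\ne0$.
\end{lemma}

\begin{proof}
The functions $u(s)=c_{e^+s}-c_{e^-s}$ and $v(s)=c_{sg^+}-c_{sg^-}$ are not constant. Take $s,s'$ with $u(s)\ne u(s')$. If $v(s)=v(s')$, take $s''$ with a different value of $v$; then $u(s'')$ differs from $u(s)$ or from $u(s')$. In either case both functions change along some switch $f$. This means that $J(e,f)\ne0$ and $J(f,g)\ne0$, so $f$ is essential.
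\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $O$ and $\eps$ be as in Definition \ref{mono}, and put
\begin{equation}\label{beta}
\beta(s)=\eps\sum_{f\in O}(c_{f^+s}-c_{f^-s}).
\end{equation}
Then $\beta(e^+)-\beta(e^-)=\eps\sum_{f\in O}J(f,e)$. This is zero if $e$ is column-trivial. By Lemma \ref{two} it is positive if $e\in O$.

If two rows of $C$ differ by a constant vector, then a player's payoff difference between the two strategies does not depend on the profile. So from each class of such rows only one strategy can be chosen by player $i$, namely the smallest maximizer of $b_i(s)+c_{s1}$ in that class. Call these strategies \emph{available} to $i$. They depend only on $b_i$, and from time 1 on every player uses one of them. Two distinct available strategies form an essential or a column-trivial switch. Hence, for available $s,s'$:
\begin{itemize}
\item if $\beta(s)<\beta(s')$, then $(s,s')\in O$;
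\item if $\beta(s)=\beta(s')$, then $s=s'$ or $(s,s')$ is column-trivial.
\end{itemize}
Apply $\beta$ to profiles coordinatewise. By the second item, available profiles with $\beta(x)=\beta(x')$ satisfy $F(x)=F(x')$.

We claim that, for available profiles,
\begin{equation}\label{order}
\beta(x)\le\beta(x')\quad\Longrightarrow\quad\eps\beta(F(x))\le\eps\beta(F(x')).
\end{equation}
Suppose that $F_i(x)\ne F_i(x')$, and let $e=(F_i(x),F_i(x'))$. The gain $p_i(e^+,\cdot)-p_i(e^-,\cdot)$ is at most zero at $x$ and at least zero at $x'$. It is not zero at both, because ties are broken in a fixed order. Therefore
\[
\sum_{j:\,x_j\ne x'_j}a_{ij}J\bigl(e,(x_j,x'_j)\bigr)>0,
\]
and so $J(e,f)>0$ for some $f\in O$. If $\eps\beta(e^-)>\eps\beta(e^+)$, then $-\eps e\in O$. This gives $0\le\eps J(-\eps e,f)=-J(e,f)$, a contradiction. Thus \eqref{order} holds, and it holds for $F_a$ in the same way.

Let $y^-(1)$ and $y^+(1)$ give each super player an available strategy with least and greatest $\beta$, respectively. Put $y^\pm(t+1)=F_a(y^\pm(t))$ if $\eps=1$, and $y^\pm(t+1)=F_a(y^\mp(t))$ if $\eps=-1$. By \eqref{order} and induction, every trajectory of $\Gamma$ satisfies
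\begin{equation}\label{sand}
\beta(x_i(t))\in I_H(t):=\bigl[\beta(y^-_H(t)),\,\beta(y^+_H(t))\bigr]\qquad(i\in H,\ t\ge1).
\end{equation}
We have $I_H(2)\subseteq I_H(1)$ for all $H$, so \eqref{order} shows that the intervals are nested. The intervals at time $t$ determine those at time $t+1$. Each contains between 1 and $k$ values of $\beta$. Hence they are all constant from time $T_0=M(k-1)+1$ on.

If $\Gamma_a$ is stabilized at $y$, then $y$ is an available fixed point and $I_H(T_0)=\{\beta(y_H)\}$ for all $H$. By \eqref{sand}, $\beta(x(T_0))=\beta(\hat y)$, so $x(T_0+1)=F(\hat y)=\hat y$. Likewise $y^\pm(T_0+1)=y$. Conversely, if $y^\pm(T_0+1)=y=F_a(y)$, then \eqref{sand} gives $x(T_0+2)=\hat y$ for every trajectory. So two trajectories decide the question. They have $O(kM)$ steps, each costing $O(kM^2)$ operations.
\end{proof}

\subsection{The structure of nonmonotone games}

Let $D$ be the digraph on $\Lambda$ with an arc $f\to e$ whenever $J(e,f)>0$. Reversing all switches maps arcs to arcs.

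\begin{lemma}\label{prim}
If $C$ is not monotone, then $\Lambda\ne\emptyset$ and $D$ is primitive.
\end{lemma}

\begin{proof}
A game with $\Lambda=\emptyset$ is monotone. For $g,e\in\Lambda$, Lemma \ref{two} gives a walk of length 2 from $g$ to $e$ or $-e$. By first following any arc out of $g$, we also get such a walk of length 3.

Let $O$ be the set of vertices reachable from $g$. Then $O\cup(-O)=\Lambda$. Suppose that $O\cap(-O)=\emptyset$. If $J(e,f)<0$ for some $e,f\in O$, the arc $f\to-e$ would put $-e$ in $O$. So $C$ would be monotone with $\eps=1$. Hence $g$ reaches some pair $f,-f$. For each $e$, one of these two reaches $e$. Thus $D$ is strongly connected.

Take walks of lengths 2 and 3 from $e$ to $\pm e$. Repeat each one, reversing all switches in the repetition if the walk ended at $-e$. This gives closed walks of lengths 4 and 6, so the period is 1 or 2. Suppose that it is 2. A walk of length 3 changes class, so $e$ and $-e$ lie in different classes for every $e$. Taking one class as $O$, we get $J\le0$ on $O\times O$, and $C$ is monotone with $\eps=-1$. So the period is 1, and (F1) applies.
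\end{proof}

\begin{lemma}\label{alt}
If $C$ is neither monotone nor a potential game, then one of the following holds.
\begin{enumerate}
\item[\rm(a)] There are $e,f\in\Lambda$ with $J(f,e)>0>J(e,f)$.
\item[\rm(b)] There is a closed walk $e_0\to e_1\to\dots\to e_m=e_0$ in $D$ with all $J(e_{l-1},e_l)\ge0$ and
\[
\prod_{l=1}^mJ(e_l,e_{l-1})>\prod_{l=1}^mJ(e_{l-1},e_l).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that both fail. Since switches can be reversed, the failure of (a) gives $J(e,f)J(f,e)\ge0$ on $\Lambda$. By Lemma \ref{prim}, each arc lies on a closed walk. The failure of (b) then shows that the reverse of each arc is an arc. Applied to a closed walk and to its reverse, it also shows that the two products are equal. By (F2) there are $\lambda_e>0$ with
\begin{equation}\label{rev}
\lambda_eJ(e,f)=\lambda_fJ(f,e)
\end{equation}
whenever $J(e,f)>0$. The numbers $\lambda_{-e}$ solve the same equations. So $\lambda_{-e}=\kappa\lambda_e$ for a constant $\kappa>0$, and $\kappa^2=1$. Thus $\lambda_{-e}=\lambda_e$, and \eqref{rev} holds whenever $J(e,f)\ne0$. By symmetry it holds whenever $J(f,e)\ne0$, and hence for all $e,f\in\Lambda$.

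For each strategy $s$ define points $\rho_s,\pi_s\in\mathbb R^\Lambda$ by
\[
\rho_s(f)=c_{sf^+}-c_{sf^-},\qquad \pi_s(f)=\lambda_f(c_{f^+s}-c_{f^-s}).
\]
For any switch $e$ put $\rho_e=\rho_{e^+}-\rho_{e^-}$ and $\pi_e=\pi_{e^+}-\pi_{e^-}$. Then $\rho_e(f)=J(e,f)$ and $\pi_e(f)=\lambda_fJ(f,e)$. By Lemma \ref{two}, $\rho_e=0$ exactly when $e$ is row-trivial, and $\pi_e=0$ exactly when $e$ is column-trivial. For essential $e$, \eqref{rev} says that $\pi_e=\lambda_e\rho_e$. So $\pi_e$ is a multiple of $\rho_e$ whenever $\rho_e\ne0$.

\emph{Case 1: the points $\rho_s$ are not collinear.} Take a nondegenerate triangle among them. Its side vectors sum to zero, so do the corresponding vectors $\pi_e$, and any two side vectors are independent. Hence the three multiples have a common value $\mu$. Every other point $\rho_s$ forms a nondegenerate triangle with one of these sides. It follows that $\pi_s-\mu\rho_s$ does not depend on $s$, so $\pi_e=\mu\rho_e$ for all switches. Therefore $\lambda_e=\mu>0$ on $\Lambda$, and $J$ is symmetric on $\Lambda$. Also, a switch is row-trivial if and only if it is column-trivial, so $J$ vanishes outside $\Lambda\times\Lambda$. Thus $C$ is a potential game, a contradiction.

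\emph{Case 2: the points $\rho_s$ are collinear.} Then $J(e,f)=\alpha_e\gamma_f$ on $\Lambda$, with $\alpha_{-e}=-\alpha_e$. All these factors are nonzero by Lemma \ref{two}. Since $J(e,f)J(f,e)\ge0$, the products $\alpha_e\gamma_e$ have a common sign $\eps$. With $O=\{e\in\Lambda:\alpha_e>0\}$ we get $\eps J>0$ on $O\times O$. Thus $C$ is monotone, again a contradiction.
\end{proof}

\subsection{Circuits and registers}

Fix a nonempty set $E\subseteq\Lambda$ with $E=-E$ on which $D$ induces a primitive digraph. For Theorem \ref{main} we take $E=\Lambda$. Let $J_*$ and $J^*$ be the least and greatest nonzero values of $|J|$.

A player is \emph{binary of type} $e\in E$ if its input makes every strategy other than $e^-$ and $e^+$ strictly worse than both, at all profiles. Its \emph{value} $z$ is 0 when it plays $e^-$ and 1 when it plays $e^+$. It can equally be viewed as having type $-e$ and value $1-z$. In a network of binary players with types $e_i$, \eqref{pay} gives
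\begin{equation}\label{thr}
z_i(t+1)=1\iff\sum_ja_{ij}J(e_i,e_j)z_j(t)>\theta_i,
\end{equation}
provided that equality does not occur. Each threshold $\theta_i$ can be set freely through $b_i(e_i^+)-b_i(e_i^-)$. Our choices will exclude equality. Rule \eqref{thr} holds for $t\ge1$, and also for $t=0$ if every player starts with one of its two strategies. A player \emph{copies} a neighbor if its next value is always the current value of that neighbor.

\begin{lemma}\label{circ}
Let $e_{\rm in},e_{\rm out}\in E$. There are $\ell\ge4$ and $\delta>0$ such that every Boolean function $\varphi$ of at least one variable has a \emph{circuit} of the following kind. It is a network of binary players in layers $1,\dots,\ell$, attached to one \emph{terminal} player of type $e_{\rm in}$ for each variable. The terminals form layer 0 and need not be distinct. The next value of each player in layers $1,\dots,\ell$ is a function of its neighbors in the preceding layer. Layer $\ell$ is a single player of type $e_{\rm out}$, whose value at time $t+\ell$ is $\varphi$ of the terminal values at time $t$.

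These properties persist if the terminals have other neighbors, and if the last player is joined to one more binary player by an edge of weight $\delta$.
\end{lemma}

\begin{proof}
Let $L$ be as in the definition of primitivity, and choose $f\in E$ with $f\to e_{\rm out}$. Write $\varphi$ in disjunctive normal form. Include a contradictory term that contains every variable, so that every terminal is used.

For each occurrence of a literal, attach a path of $L$ new players to its terminal. Their types follow a walk to $f$, starting from $e_{\rm in}$ for a positive literal and from $-e_{\rm in}$ for a negative one. In the latter case we view the terminal as having type $-e_{\rm in}$ and the negated value. For each term, join the ends of its paths to an AND player of type $e_{\rm out}$. From each AND player run a path of $L$ new players along a walk from $e_{\rm out}$ to $f$. Join the ends of these paths to an OR player of type $e_{\rm out}$. There are $\ell=2L+2$ layers.

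Put $\eta=J_*/(3J^*)$ and $\delta=\eta^{\ell+1}$. Give weight $\eta^l$ to all edges between layers $l-1$ and $l$. A player in layer $l$ has some number $r$ of neighbors in layer $l-1$, all with the same coefficient $\kappa\ge\eta^lJ_*$ in \eqref{thr}. Give it threshold $(r-\frac12)\kappa$ if it is an AND player, and $\kappa/2$ otherwise. It has at most one other neighbor, whose contribution has absolute value at most $\eta^{l+1}J^*<\kappa/2$. So each player copies, or computes AND or OR, as intended.
\end{proof}

A \emph{register} with parameters $\delta,W>0$ is a path $r_1,\dots,r_\tau$ of binary players, with $r_1$ joined to a player $r_0$ by an edge of weight $\delta$. We write $r_l(t)$ for the values. Each $r_l$ with $l\ge2$ copies $r_{l-1}$, and $r_1$ follows one of three rules:
\[
r_1(t+1)=
\begin{cases}
r_0(t) & \text{(\emph{amplifier})},\\
r_0(t)\wedge\neg r_2(t),\ \text{with }\tau=2 & \text{(\emph{refractory pair})},\\
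r_0(t)\wedge r_2(t),\ \text{with }\tau=2 & \text{(\emph{latch})}.
\end{cases}
\]
These rules must persist when the \emph{output} $r_\tau$ is joined to further binary players by edges of total weight at most $W$. In every case
\begin{equation}\label{loss}
r_\tau(t+\tau)\le r_0(t).
\end{equation}

\begin{lemma}\label{reg}
The following registers exist for all $\delta,W>0$, with types of $r_0$ and $r_\tau$ that do not depend on $\delta$ and $W$:
\begin{enumerate}
\item[\rm(1)] a latch, if some $e,f\in E$ have $J(f,e)>0$ and $J(e,f)>0$;
\item[\rm(2)] a refractory pair, if some $e,f\in E$ have $J(f,e)>0>J(e,f)$;
\item[\rm(3)] an amplifier, if $E$ contains a closed walk as in Lemma \ref{alt}(b).
\end{enumerate}
\end{lemma}

\begin{proof}
In (1) and (2), give $r_1$ type $e$ and $r_2$ type $f$. Join them by an edge of weight $K>\delta$ with $KJ_*>2WJ^*$. With threshold $KJ(f,e)/2$, player $r_2$ copies $r_1$. Give $r_0$ type $f$ in (1) and type $-f$ in (2). The sum in \eqref{thr} for $r_1$ is then
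\[
|J(e,f)|\,(\delta r_0+Kr_2)\ \text{ in (1)},\qquad |J(e,f)|\,(\delta r_0-Kr_2)\ \text{ in (2)}.
\]
The thresholds $|J(e,f)|(K+\delta/2)$ and $|J(e,f)|\delta/2$ give the two rules.

In (3), extend the walk periodically and give $r_l$ type $e_l$. Put $\alpha_l=J(e_l,e_{l-1})>0$ and $\gamma_l=J(e_l,e_{l+1})\ge0$. Over one period, $\prod\alpha_l>\prod\gamma_l$. So there are positive rationals $\mu_l$, of period $m$, with $\mu_l\gamma_l<\alpha_l$ and $\prod_{l=1}^m\mu_l>1$. Give the edge between $r_{l-1}$ and $r_l$ weight $a_l$, where $a_1=\delta$ and $a_{l+1}=\mu_la_l$.

For $l<\tau$, the sum for $r_l$ is $a_l(\alpha_lr_{l-1}+\mu_l\gamma_lr_{l+1})$. A threshold strictly between $a_l\mu_l\gamma_l$ and $a_l\alpha_l$ makes $r_l$ copy $r_{l-1}$. Since $a_l\to\infty$, we can take $\tau$ to be a multiple of $m$ with $a_\tau J_*>2WJ^*$. With threshold $a_\tau\alpha_\tau/2$, the output also copies its predecessor. Both $r_0$ and $r_\tau$ have type $e_0$.
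\end{proof}

\subsection{Lifts of one aggregated WNEG}

A \emph{rule} is a map $g:Q^{d+1}\to Q$, where $Q$ is a finite set containing 0 and at least one other state, such that $g=0$ whenever some argument is 0. An \emph{instance} is a finite set $V$ with permutations $\sigma_1,\dots,\sigma_d$ that generate a transitive group. With $\sigma_0$ the identity, it defines a map on $Q^V$ by
\[
G(\xi)_v=g(\xi_{\sigma_0v},\dots,\xi_{\sigma_dv}).
\]
The instance is \emph{mortal} if every orbit of $G$ reaches the zero configuration. If $Z$ is the set of zeros of $\xi$, then $G(\xi)$ vanishes on $\bigcup_l\sigma_l^{-1}Z$. By transitivity this set strictly contains $Z$, unless $Z$ is empty or all of $V$. So an instance fails to be mortal exactly when some orbit never contains a zero.

\begin{lemma}\label{sim}
Suppose that one case of Lemma \ref{reg} applies, and let $g$ be a rule whose one-point instance is mortal. There is a WNEG $\Gamma_a$, stabilized at a profile $y$, with the following property. From each instance one can construct in polynomial time a connected lift $\Gamma_V$ with $O(|V|)$ players, and with the same degrees and edge weights as $\Gamma_a$, such that:
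\begin{enumerate}
\item[\rm(a)] if the instance is mortal, then $\Gamma_V$ is stabilized at $\hat y$;
\item[\rm(b)] with latches, if $G$ has a nonzero fixed point, then $\Gamma_V$ has a fixed point other than $\hat y$;
\item[\rm(c)] with amplifiers or refractory pairs, if $G^T(\xi)\ne0$ for some $\xi$, then some trajectory of $\Gamma_V$ differs from $\hat y$ at a time $t\ge T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Put $Q'=Q\setminus\{0\}$. Encode $q\in Q'$ by the corresponding unit vector in $\{0,1\}^{Q'}$, and 0 by the zero vector. Decode every vector that is not a unit vector as 0. For $q\in Q'$, let $\varphi_q$ be the Boolean function, with variables indexed by $(l,q')\in[0:d]\times Q'$, that decodes its $d+1$ blocks and tests whether $g$ takes the value $q$.

For each $q\in Q'$ take a circuit for $\varphi_q$ and a register, with the last player of the circuit serving as $r_0$. The type $e_{\rm in}$ is that of a register output. We build the circuits first. This fixes $\ell$, $\delta$ and the total weight $W$ of all edges at terminals. We then build identical registers with these parameters.

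The WNEG $\Gamma_V$ has one copy of all these players for each $v\in V$. Let $w_{q,v}$ be the output of register $q$ in copy $v$. In the circuits of copy $v$, the terminal for the variable $(l,q')$ is $w_{q',\sigma_lv}$. Let $\Gamma_a$ be the WNEG of the one-point instance.

Each $\sigma_l$ is a permutation, so each edge of $\Gamma_a$ becomes a perfect matching, of the same weight, between the copies of its ends. All copies of a player thus have the same shares and inputs, and $\Gamma_V$ is a lift of $\Gamma_a$. Every circuit uses all its terminals, so transitivity makes $\Gamma_V$ connected. Put $P=\ell+\tau\ge5$.

\emph{Proof of {\rm(a)}.} Take any trajectory. For $t\ge1$, let $\xi(t)\in Q^V$ be the decoding of the register outputs $w(t)$. At time $t+\ell$, the last players of the circuits in copy $v$ show the code of $G(\xi(t))_v$. This code contains at most one 1, and by \eqref{loss} a register cannot create a 1. Hence
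\[
\xi_v(t+P)\in\{G(\xi(t))_v,\,0\}.
\]
Fix $t\in[1:P]$ and consider $\xi(t),\xi(t+P),\xi(t+2P),\dots$. If this sequence never contained a zero, it would be an orbit of $G$, contrary to mortality. Once it contains a zero, the set of zeros grows until it is $V$.

So $\xi(t)=0$ for all large $t$. From some time on, the last players of the circuits therefore have value 0, and then so do all register players. The other values are then determined layer by layer, and they do not depend on $v$ or on the instance. Applied to the one-point instance, this defines $y$ and shows that $\Gamma_a$ is stabilized at $y$. In general it proves (a). Note that all register outputs have value 0 in $\hat y$.

\emph{Proof of {\rm(b)} and {\rm(c)}.} We prescribe $w(t)$ for all integers $t$. In (b), let $w(t)$ always be the code of the fixed point. In (c), let $w(jP)$ be the code of $G^j(\xi)$ for $j\ge0$, and let $w(t)=0$ at all other times. Define the values of circuit players from $w$, layer by layer, by their update functions. Give the $l$-th player of register $(q,v)$ the value $w_{q,v}(t+\tau-l)$ at time $t$.

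We check that this is a trajectory for $t\ge0$. All circuit players, and all register players with $l\ge2$, follow their rules by construction. For $t\ge0$, the vector $w(t+\tau)$ is the code of $G$ applied to the decoding of $w(t-\ell)$. So the player $r_0$ of register $(q,v)$ has
\[
r_0(t)=w_{q,v}(t+\tau)=r_1(t+1).
\]
This is the amplifier rule. For a refractory pair, $w_{q,v}(t+2)=1$ implies $w_{q,v}(t)=0$, because $t$ and $t+2$ are not both multiples of $P$. For a latch, $w_{q,v}(t+2)=w_{q,v}(t)$. So the rule for $r_1$ holds in these cases too. In (b) the trajectory is constant with $w\ne0$. In (c) it has $w(TP)\ne0$.
\end{proof}

\subsection{Potential games}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
\emph{Hardness.} By Lemma \ref{prim}, $D$ is primitive. Since $J$ is symmetric, any arc gives a latch by Lemma \ref{reg}(1). Let $Q=\{0,1,2,3\}$ and $d=2$. Put $g(q_0,q_1,q_2)=q_0$ if all arguments are nonzero and $q_0=q_1\ne q_2$, and put $g=0$ otherwise. The one-point instance is mortal.

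Given a connected graph with at least one edge, let $V$ be the set of ordered pairs of adjacent vertices. Let $\sigma_1$ permute cyclically the pairs with the same first vertex, and let $\sigma_2$ reverse each pair. These permutations act transitively. The configuration $G(\xi)$ has no zero exactly when $\xi$ gives each pair the color of its first vertex in a proper three-coloring. In that case $G(\xi)=\xi$. So the instance is mortal if the graph is not three-colorable, and has a nonzero fixed point if it is. By Lemma \ref{sim}(a),(b), $\Gamma_V$ is stabilized at $\hat y$ if and only if the graph is not three-colorable. Now apply (F3).

\emph{Membership.} We use the energy argument of \cite{GO,PS}. The matrix $S_{sr}=c_{sr}-c_{s1}-c_{1r}+c_{11}$ is symmetric. Put $\phi_i(s)=d_i(b_i(s)+c_{s1})-\zeta s$. There are finitely many profiles, so for small $\zeta>0$ the strategy $F_i(x)$ is always the unique maximizer of $\sum_ja_{ij}S_{sx_j}+\phi_i(s)$. The function
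\[
U(x,x')=\sum_{i,j}a_{ij}S_{x'_ix_j}+\sum_i\bigl(\phi_i(x_i)+\phi_i(x'_i)\bigr)
\]
is symmetric, and $F(x)$ is the unique maximizer of $U(x,\cdot)$. Hence
\[
U(x(t+1),x(t+2))\ge U(x(t),x(t+1)),
\]
with equality only if $x(t+2)=x(t)$. Every periodic profile therefore has period 1 or 2. So a WNEG fails to be stabilized at $x^*$ exactly when some $x\ne x^*$ has $F(F(x))=x$. Such a profile is a certificate that can be checked in polynomial time.
\end{proof}

\subsection{The remaining games}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
For membership in PSPACE, check that the target is fixed, and run each initial profile in turn for $k^n$ steps. For hardness, Lemmas \ref{prim}, \ref{alt} and \ref{reg} give a refractory pair or an amplifier. By Lemma \ref{sim}(a),(c), $\Gamma_V$ is then stabilized at $\hat y$ if and only if the instance is mortal. It remains to find a suitable rule.

\emph{A machine.} Take the decider in (F3), with a binary input alphabet. Choose $B\ge2$ so that it halts in fewer than $B^m$ steps on words $\omega$ of length $m\ge1$. Define a machine $\mathcal M$ with three tracks. The first is read-only and holds $\omega$ between two end markers. The second holds a configuration of the decider, and the third holds an $m$-digit counter in base $B$.

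The machine works in rounds. Each round consists of a bounded number of sweeps, and each sweep ends at an end marker whatever the work tracks contain. In a round, $\mathcal M$ acts as follows.
\begin{itemize}
\item If the second track is not a configuration, it halts.
\item If the configuration is accepting, it \emph{resets}: it writes the initial configuration on $\omega$ and sets the counter to zero.
\item Otherwise it advances the configuration by one step, leaving a rejecting one unchanged. It then increases the counter, and halts if the counter overflows.
\end{itemize}
Start $\mathcal M$ with any state, head position and work tracks. If it never halts, it must perform a complete reset, after which it follows the true computation on $\omega$. So $\mathcal M$ has an infinite run if and only if $\omega$ is accepted. If $\omega$ is rejected, the run after a reset lasts at least $B^m$ steps.

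\emph{The instance.} Let $V=\mathbb Z_{m+2}\times\{0,1\}$, which consists of two circular copies of the tape. Two permutations shift the position left and right. For each of the four letters $a$ of the first track, let $\sigma_a(p,i)=(p,1-i)$ if position $p$ carries $a$, and let $\sigma_a(p,i)=(p,i)$ otherwise. These six permutations act transitively.

\emph{The rule.} A nonzero state consists of a bit, a letter, the symbols of the two work tracks, and a tag. The tag is a state of $\mathcal M$, or one of the arrows $\triangleright,\triangleleft$ pointing toward the head. A cell $v$ becomes 0 unless all its arguments are nonzero and the following checks succeed.
\begin{enumerate}
\item If $a$ is the letter stored at $v$, then the bits at $v$ and $\sigma_av$ differ.
\item The tag is not a halting state. It is not $\triangleleft$ if the stored letter is the left marker, and not $\triangleright$ if it is the right marker.
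\item Unless the stored letter is the right marker, the tags of $v$ and of its right neighbor form a pair $(\triangleright,\triangleright)$, $(\triangleright,\text{state})$, $(\text{state},\triangleleft)$ or $(\triangleleft,\triangleleft)$.
\end{enumerate}
If the checks succeed, the cell keeps its bit and letter. It updates its work symbols and tag from itself and its left and right neighbors, as in one step of $\mathcal M$. This rule does not depend on $\omega$. Its one-point instance is mortal, by the first check.

Consider an orbit without zeros. The first check forces $\sigma_av\ne v$, so every stored letter is the true letter at its position. The other checks force exactly one head on each copy of the tape, and that head never halts. So $\mathcal M$ has an infinite run. Conversely, place any run of $\mathcal M$ on both copies, with bit $i$ on copy $i$. The resulting orbit has no zeros until the run halts.

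Thus the instance is mortal exactly when $\omega$ is rejected. Since PSPACE is closed under complement, hardness follows. For rejected $\omega$, the lift $\Gamma_V$ is stabilized and has $n=\Theta(m)$ players. By Lemma \ref{sim}(c), its settling time is at least $B^m=2^{\Omega(n)}$. There are arbitrarily long rejected words, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Call a switch $e$ a \emph{wall} if rows $e^-$ and $e^+$ differ and there is a positive vector $q$ such that $e^-$ and $e^+$ are exactly the maximizers of $Cq$. Choose $v$ with $(Cv)_{e^+}-(Cv)_{e^-}=1$. For any $\theta$ and large $K$, the control weights $h=Kq+\theta v$ are positive and make a player binary of type $e$. The choice of $\theta$ sets its threshold freely.

Suppose that two walls satisfy
\begin{equation}\label{walls}
J(e,f)J(f,e)<0,\qquad J(e,e)\ne0.
\end{equation}
After reversing $f$ if necessary, $J(f,e)>0>J(e,f)$. On $E=\{\pm e,\pm f\}$, the digraph $D$ contains the cycle $e\to f\to-e\to-f\to e$. It also contains a loop at $e$ or the cycle $e\to-e\to-f\to e$, so it is primitive. Lemma \ref{reg}(2) applies. The hardness proof above therefore goes through with types in $E$, and hence with control players only. The construction imposes finitely many strict inequalities on the edge weights and control weights of $\Gamma_a$. So these weights can be taken rational even when $C$ is real.

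It remains to show that \eqref{walls} is likely. Fix $m$, and expose only the first $4m$ columns of $C$. For $l\in[1:2m]$, columns $2l-1$ and $2l$ have different maximizing rows with probability $1-1/k$. In that case consider mixtures of these two columns, and the first mixture at which the best response changes. Almost surely exactly two rows are best there. Their difference has opposite signs in the two columns, so the mixture can be perturbed to a positive vector that keeps the tie. These two rows form a wall $e_l$.

The pairs of columns are independent, and their distribution is invariant under permutations of the rows. So with probability $1-o(1)$, all $2m$ walls exist and their $4m$ strategies are distinct and larger than $4m$. Given the exposed columns, the numbers $J(e_l,e_{l'})$ then depend on disjoint sets of unexposed entries. They are independent, symmetric about zero and almost surely nonzero. Each of the $m$ pairs $(e_{2j-1},e_{2j})$ thus satisfies \eqref{walls} independently with probability $1/2$. The probability of failure is at most $2^{-m}+o(1)$, and $m$ is arbitrary.
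\end{proof}

\section{Algorithm}

The following procedure decides, for a monotone game, whether all lifts of $\Gamma_a$ are stabilized at $\hat y$. It is correct by the proof of Theorem \ref{main}(i).
\begin{enumerate}
\item Compute $\beta$ from \eqref{beta}. This depends only on the game.
\item Let $y^-$ and $y^+$ give each super player an available strategy with least and greatest $\beta$, respectively.
\item Apply $F_a$ to each of these two profiles $M(k-1)+1$ times.
\item Answer yes if both results equal $y$ and $F_a(y)=y$. Otherwise no lift is stabilized at $\hat y$.
\end{enumerate}

\end{document}
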